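# LEARNING WHERE TO PROBE: OPTIMAL TRADE-OFFS FOR QUERY-AWARE IVF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The inverted-file (IVF) index compares a query with a flat table of centroids and scans the lists of the closest few. It is widely deployed, but the optimal worst-case bounds for hashing-based search have been known only for much more complicated recursive structures. Recent work uses sample queries to decide where each vector is stored, keeping the centroids fixed. We show that when the centroids are learned too, IVF attains the optimal trade-off of data-dependent hashing. For every set of $n$ Euclidean vectors and every query distribution, a polynomial-time algorithm builds an IVF index that finds $c$-approximate nearest neighbors with $n^{c^2/(2c^2-1)+o(1)}$ distance computations, centroids included. We prove that no IVF index has a smaller worst-case exponent, and we determine the whole trade-off between query time and replication. For recall of the exact neighbors, the algorithm never reads the coordinates of the base vectors. On out-of-distribution queries it achieves the exponent given by the best re-embedding of the base set and, with quadratic features, the best linear map of the queries. It computes neither.

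## 1 INTRODUCTION

Much of large-scale vector search runs on the IVF index (Sivic & Zisserman, 2003; Jégou et al., 2011). Its query algorithm has two steps: compute the distance to each of $t$ centroids, then scan the lists of the $\ell$ closest. The designer chooses the centroids and the contents of the lists. We ask how fast this query algorithm can be when both are chosen well.

The theory of nearest neighbor search has developed around other structures. For approximation $c$, data-independent hashing has exponent $1/c^2$ (Andoni & Indyk, 2006), and data-dependent hashing improves this to $1/(2c^2-1)$ (Andoni & Razenshteyn, 2015). More generally, Andoni et al. (2017) obtain query time $n^{\rho_q+o(1)}$ and space $n^{1+\rho_u+o(1)}$ along the curve

$$c^2\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_u}=\sqrt{2c^2-1}, \tag{1}$$

and prove it optimal in a model of hashing. On random data, a flat family of spherical caps reaches this curve. On worst-case data, the known constructions are trees that repeatedly remove dense clusters, recenter them and apply random filters.

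Query-aware IVF (Anonymous, 2027; Ives et al., 2027) suggests another approach. It treats the query–neighbor pairs of a learning set as elements to be covered, and greedily buys copies of vectors to cover them. Its guarantees are relative to fixed $k$-means centroids, which leaves two questions open:

1. Is the resulting index fast? No placement can repair centroids that fail to tell queries apart, as when $k$-means spends one centroid on a tight cluster holding half of the base set.
2. What do sample queries provably buy? The largest measured gains are on out-of-distribution (OOD) queries. These may be almost equally far from all base vectors, and equation 1 then gives almost nothing.

> **Main Idea**: Let each step of the greedy cover buy a centroid together with its list. Find the centroid by a Gaussian random walk that reweights the uncovered pairs. However often the walk recenters and rescales, the queries it favors form a single ball, which one centroid can represent.

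This answers the first question for every dataset. The worst-case query time of IVF is

$$n^{\frac{c^2}{2c^2-1}\pm o(1)} .$$

For $c=2$, the index takes time $n^{4/7}$ and stores $n^{1/14}$ entries per vector, or takes time $n^{16/25}$ with near-linear memory, up to factors $n^{o(1)}$. These two points and the curve between them are optimal.

For the second question, we bound the cost of exact recall in terms of how much of a query's variance is explained by the identity of its neighbor. This quantity does not depend on how the base set is embedded. It can give time close to $\sqrt n$ where an index chosen without queries needs time close to $n$.

**Summary of Contributions and Organization.** Section 2 fixes the model.

- **Formulation.** We reduce the joint choice of centroids and placement to covering query–neighbor pairs by balls with lists (Section 3.1).
- **Algorithm and Guarantees.** A random walk finds a ball and list whose benefit matches their price (Section 3.2). This yields bounds for approximate search on all workloads and for exact recall on predictable ones (Section 3.3).
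- **Lower Bounds.** The trade-off is tight for all centroids and placements, even those chosen with full knowledge of the query distribution (Section 4).

**Additional Related Work.** Learned partitions go back at least to Cayton & Dasgupta (2007). Bessa et al. (2026) train a partition and a probing function jointly and evaluate them empirically. Khanna et al. (2026) prove a speedup of a power of $\log n$ over linear scan, assuming a perfect halfspace tree and Gaussian-like marginals. Their assumption is incomparable with ours. We know of no earlier tight worst-case bound for IVF.

Our tools have several sources. The random walk adapts stochastic localization (Eldan, 2013). The link between correlation and the expansion of small sets goes back to Ahlswede & Gács (1976), and Andoni et al. (2018) derive hashing from variance inequalities that hold under all reweightings. We also use greedy set cover (Chvátal, 1979), multiplicative weights (Freund & Schapire, 1997) and outlier removal in the style of Dunagan & Vempala (2004). The lower bound combines hypercontractivity, as in Motwani et al. (2007) and Andoni et al. (2017), with a count of routing rules, as in Andoni & Razenshteyn (2016).

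## 2 PRELIMINARIES

**Nearest Neighbor Search.** A *workload* consists of a base set $P\subset\mathbb R^d$ of $n$ vectors, a query distribution $\mathcal Q$, and the set $G_K(q)\subseteq P$ of the $K$ nearest neighbors of each query. The dissimilarity defining $G_K$ is arbitrary. Approximate search always refers to Euclidean distance: $p$ is a *$c$-approximate neighbor* of $q$ if $\|q-p\|\le c\min_{p'\in P}\|q-p'\|$.

We assume $d\le n^{O(1)}$. We also assume that queries have finite precision: after scaling, their coordinates are integers of magnitude at most $2^w$, where $1\le w\le n^{o(1)}$. The builder uses real arithmetic and receives a learning set $Q\sim\mathcal Q^m$ with its exact neighbors. Throughout, $n$ is sufficiently large.

### 2.1 IVF Indices

An IVF index has centroids $\mu_1,\dots,\mu_t\in\mathbb R^{d+1}$, lists $L_1,\dots,L_t\subseteq P$ and a probe count $\ell$. A query is padded with one zero coordinate. It probes the set $R_\ell(q)$ of its $\ell$ nearest centroids, with ties broken by index. The *recall* is the expected fraction of $G_K(q)$ found in the probed lists. We measure distance computations and entries per vector:

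$$\mathrm{Time}=t+\mathbb E_{q\sim\mathcal Q}\sum_{j\in R_\ell(q)}|L_j|,\qquad \mathrm{Size}=\frac1n\sum_j|L_j| .$$

### 2.2 Predictable Workloads

For a random vector, write $\operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|^2$. A *sub-workload* is any random pair $(Y,X)$ with $Y$ in the support of $\mathcal Q$ and $X\in G_K(Y)$. It is *$N$-spread* if $\Pr[X=p]\le1/N$ for every $p$.

**Definition 2.1.** A workload is *$(\alpha,N)$-predictable* if every $N$-spread sub-workload satisfies

$$\operatorname{Var}\mathbb E[Y\mid X]>\alpha^2\operatorname{Var}Y. \tag{2}$$

It is *weakly $(\alpha,N)$-predictable* if every $N$-spread sub-workload satisfies equation 2 with $\sigma(Y)$ in place of $Y$, for some linear $\sigma:\mathbb R^d\to\mathbb R$. The function $\sigma$ may depend on the sub-workload.

A distance gap implies predictability, even when the gap is in an embedding that the builder cannot see. A *re-encoding* is a linear map $M:\mathbb R^d\to\mathbb R^{d'}$ together with an arbitrary map $\mathrm{enc}:P\to\mathbb R^{d'}$. Put $r(q)=\max_{p\in G_K(q)}\|Mq-\mathrm{enc}(p)\|$. The re-encoding has a *$(c,N)$-gap* if, for each $q$ in the support of $\mathcal Q$, at most $N$ base vectors satisfy $\|Mq-\mathrm{enc}(p)\|\le c\,r(q)$. For fixed $c>1$, let

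$$\alpha_c=1-\frac{1}{(1-1/\ln n)\,c^2}=1-\frac1{c^2}-O\Big(\frac1{\ln n}\Big).$$

**Proposition 2.2.** *If some re-encoding has a $(c,N)$-gap, the workload is weakly $(\alpha_c,\lceil N\ln n\rceil)$-predictable. If $M$ is an isometry, the workload is $(\alpha_c,\lceil N\ln n\rceil)$-predictable.*

## 3 QUERY-AWARE CENTROIDS

Let $\alpha\in(0,1)$ be bounded away from $0$, and let $1\le N\le n$ be an integer. We choose a point on the trade-off by splitting the angle $\arccos\alpha$ between storage and probing:

$$\varphi,\psi\ge0,\qquad\varphi+\psi=\arccos\alpha,\qquad a=\cos^2\varphi,\qquad b=\cos^2\psi .$$

A parameter $\tau\in[1,n]$ sets the number of centroids, and each list holds at most $s=2N+\lceil n\tau^{-a}\rceil$ vectors. Put $H=\lceil\ln^2n+w\rceil$. We write $A\lesssim A'$ for

$$A\le A'\exp\big(O((\ln n)^{2/3}(\ln H)^{1/3})\big)=A'\,n^{o(1)}.$$

The goal is an index with

$$t\lesssim\tau,\qquad\ell\lesssim\tau^{1-b},\qquad\max_j|L_j|\lesssim N+n\tau^{-a}. \tag{3}$$

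When $N\le n\tau^{-a}$, this means about $\tau^{\sin^2\varphi}$ entries per vector and $\tau^{\sin^2\psi}$ probes per query.

### 3.1 Learning the centroids as set cover

The *demand pairs* are $\mathcal D=\{(q,p):q\in Q,\ p\in G_K(q)\}$, with repeated queries treated as distinct. A closed ball $B$ with a list $L$ *covers* $(q,p)$ if $q\in B$ and $p\in L$. Let $\hat\pi(B)$ be the fraction of $Q$ in $B$. We charge a ball for its share of the centroid budget and its share of the probe budget:

$$\mathrm{price}(B)=\frac1\tau+\frac{\hat\pi(B)}{\tau^{1-b}} .$$

**Observation 1.** Let $B_j$ have center $o_j$ and radius $\rho_j$. Put $\rho=\max_j\rho_j$ and $\mu_j=\big(o_j,\sqrt{\rho^2-\rho_j^2}\big)$. Then $q\in B_j$ exactly when $\|(q,0)-\mu_j\|\le\rho$. Hence a query that lies in at most $\ell$ of the balls probes all of them.

It therefore suffices to cover $\mathcal D$ at total price $\lesssim1$.

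### 3.2 The random-walk greedy algorithm

Algorithm 1 finds the next ball and list, given the set $U$ of uncovered pairs. It works in phases, with parameters

$$\Lambda=\lceil(\ln n)^{1/3}(\ln H)^{2/3}\rceil,\qquad k=\Big\lfloor\frac{2\ln n}{\Lambda}\Big\rfloor+1,\qquad\beta=\frac1{\Lambda\sqrt k},\qquad\eta=H^{-2}.$$

A phase receives a number $\lambda\in[0,1]$. It maintains a set $W$ of live pairs, a score $f$ on base vectors and a score $g$ on queries. A pair has weight

$$\omega(q,p)=\exp\big((1+1/H)\,(\lambda f(p)+(1-\lambda)g(q))\big).$$

At every moment, $\gamma$ is the distribution on $W$ proportional to $\omega$, and $(Y,X)\sim\gamma$. Define

$$x(p)=\frac{\mathbb E[Y\mid X=p]-\mathbb EY}{\sqrt{\operatorname{Var}\mathbb E[Y\mid X]}},\qquad y(q)=\frac{q-\mathbb EY}{\sqrt{\operatorname{Var}Y}},$$

with $x(p)=0$ if $p$ is in no live pair. A *step* draws a fresh $z\sim\mathcal N(0,I_d)$ and, for all $p\in P$ and $q\in\mathbb R^d$, updates

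$$f(p)\mathrel{+}=\frac{\eta\langle z,x(p)\rangle}{\sqrt a}-\frac{\eta^2\|x(p)\|^2}2,\qquad g(q)\mathrel{+}=\frac{\eta\langle z,y(q)\rangle}{\sqrt b}-\frac{\eta^2\|y(q)\|^2}2 . \tag{4}$$

**Algorithm 1** Finding one ball and one list

```
Φ ← 0 on P;  Ψ ← 0 on R^d;  u, v ← 0;  U* ← U
while max(u, v) < ln τ do
    run Phase(U*, λ) with λ = exp(−βu) / (exp(−βu) + exp(−βv))
    if it returns W2 then U* ← W2 and leave the loop
    label each (q, p) ∈ W1 by (⌊f(p)⌋, ⌊g(q)⌋), both clipped to [0, Λ]
    (u', v') ← the label of largest total weight;  U* ← its pairs
    if u' > 0 then Φ ← Φ + f;  u ← u + u'
    if v' > 0 then Ψ ← Ψ + g;  v ← v + v'
B ← {q : Ψ(q) ≥ v}
L ← the (at most) s base vectors in the most pairs (q, p) ∈ U with q ∈ B
return (B, L)

Phase(U*, λ):
    W ← U*;  f ← 0;  g ← 0
    for i = 0, 1, ..., H^7 do
        W1 ← {(q, p) ∈ W : max(f(p), g(q)) ≥ Λ}
        W2 ← {(q, p) ∈ W : Pr[X = p] > 1/(2N)}
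        if γ(W1) ≥ H^(−6) then return (W1, f, g)
        if γ(W2) ≥ H^(−6) then return W2
        delete W1 ∪ W2 from W
        while a live pair has ‖q − EY‖² > 64 H Var Y do       ▷ trimming
            delete all pairs with ‖q − EY‖² > 4 H Var Y
        take one step (4)
    abort
```

Three features of equation 4 drive the analysis. First, $e^{af(p)}$ and $e^{bg(q)}$ are martingales, so few base vectors and few queries score highly. Second, predictability correlates the two scores of a demand pair, so many pairs score highly on both sides. Third, each increment of $g$ is an affine function minus a positive multiple of $\|q\|^2$. Sums keep this form, so $B$ is a ball. (If $\Psi=0$, we take a ball containing every possible query.)

**Lemma 3.1** (One list)**.** *On an $(\alpha,N)$-predictable workload, for any nonempty $U\subseteq\mathcal D$, with probability at least $1/2$ the output of Algorithm 1 covers a fraction $\gtrsim\mathrm{price}(B)$ of $U$.*

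In each round, the greedy runs Algorithm 1 independently $H$ times and buys the output with the most coverage per unit price. It stops when $\mathcal D$ is covered.

### 3.3 Guarantees

Fix $\varepsilon\in(0,1)$. Each construction below takes polynomial time and succeeds with probability $1-o(1)$ over the learning set and the builder's randomness. Appendix A contains the proofs.

**Theorem 3.2** (Exact recall)**.** *On an $(\alpha,N)$-predictable workload, $m\lesssim\tau(s+d^2)$ learning queries suffice to build an IVF index that satisfies equation 3 and has recall at least $1-\varepsilon$ on $\mathcal Q$.*

For approximate search, predictability is not needed.

**Theorem 3.3** (Every workload)**.** *Fix $c>1$, and put $\alpha=1-1/c^2$ and $N=1$. For every $P$ and $\mathcal Q$, the same number of learning queries suffices to build an IVF index that satisfies equation 3 and returns a $c$-approximate neighbor of $q\sim\mathcal Q$ with probability at least $1-\varepsilon$.*

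There are finitely many possible queries. By the minimax theorem, every $P$ therefore has a distribution over such indices under which each individual query succeeds with probability at least $1-\varepsilon$.

**How fast is the index?** Take $\tau=n^{1/(a+b)}$ and suppose $N\lesssim n\tau^{-a}$. Equation 3 gives

$$\mathrm{Time}\lesssim n^{1/(a+b)},\qquad\mathrm{Size}\lesssim n^{(1-a)/(a+b)},\qquad a+b=1+\alpha\cos(\psi-\varphi). \tag{5}$$

The time bound holds for every query. At $\varphi=0$, memory is near-linear and the time exponent is $1/(1+\alpha^2)$. At $\varphi=\psi$, lists have length about $\sqrt n$ and the time exponent is $1/(1+\alpha)$. In Theorem 3.3 this equals $c^2/(2c^2-1)$.

**Out-of-distribution queries.** One predictable direction in each sub-workload is enough.

**Theorem 3.4** (Weak predictability)**.** *Let $d=n^{o(1)}$. Theorem 3.2 also holds for weakly $(\alpha,N)$-predictable workloads, with $H$ enlarged by a factor $O(d^4)$ and queries routed by their features $(q,q\otimes q)$.*

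Replacing $1-1/c^2$ by $\alpha_c$ moves one angle by $O(1/\ln n)$, which changes equation 3 by constant factors. So if *any* re-encoding has a $(c,\sqrt n)$-gap, Proposition 2.2 gives exact recall $1-\varepsilon$ in time $n^{c^2/(2c^2-1)+o(1)}$.

Stacking indices removes the cost of scanning the centroids.

**Corollary 3.5** (Several levels)**.** *Under the hypotheses of Theorem 3.2 or 3.4, put $\rho_q=(1-b)/a$ and $\rho_u=(1-a)/a$. For every fixed $\xi>0$, one can learn a constant-depth tree with recall $1-\varepsilon$ that stores at most $n^{1+\xi}(n/N)^{\rho_u}$ entries and uses at most $n^{\xi}N(n/N)^{\rho_q}$ distance computations per query.*

Here $\sqrt{\rho_q}+\alpha\sqrt{\rho_u}=(\sin\psi+\alpha\sin\varphi)/\cos\varphi=\sqrt{1-\alpha^2}$. At $\alpha=1-1/c^2$ this is equation 1, now with $c$ measured in the best re-encoding.

## 4 LOWER BOUNDS

### 4.1 Setup

We use the standard planted instance. The base set consists of $n$ independent uniform points of $\{\pm1\}^d$, where $d=\Theta(\log n)$. A query is a uniform base vector with each coordinate flipped independently with probability $(1-\alpha)/2$. We discard a negligible fraction of atypical queries. The centroids and lists may depend on $P$ and $\mathcal Q$ in any way.

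### 4.2 Results

**Theorem 4.1** (Optimality)**.** *Fix $\alpha\in(0,1)$, $c>1$ with $1-1/c^2<\alpha$, and angles $0<\varphi\le\psi$ summing to $\arccos\alpha$. There is a Euclidean workload with $K=1$ and $d=O(\log n)$, in which each query has exactly one $c$-approximate neighbor, such that every IVF index with recall at least $1/2$ satisfies*

$$\mathrm{Size}\le n^{(1-a)/(a+b)}\quad\Longrightarrow\quad\mathrm{Time}=\Omega\big(n^{1/(a+b)}\big).$$

*If $\varphi=\psi$, the time bound holds at every size. Both statements also hold for routing by the features $(q,q\otimes q)$.*

The numbers $\alpha$ and $1-1/c^2$ can be arbitrarily close, and $\varphi$ can be arbitrarily small. Thus equation 5, for $0\le\varphi\le\psi$, gives the exact worst-case exponents of IVF. The workload has a $(c,1)$-gap, so by Proposition 2.2 these exponents are also tight for predictable workloads.

**Corollary 4.2** (Learning queries are necessary)**.** *For every $\xi>0$, there are a base set and a family of query distributions with two properties. From samples of any member, one can build an IVF index with recall $1-\varepsilon$ and time at most $n^{1/2+\xi}$. Every fixed IVF index has, on some member, recall below $1/2$ or time at least $n^{1-\xi}$.*

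### 4.3 Discussion

The recursion in data-dependent hashing can be carried out entirely at build time. What remains for the query algorithm is a table of centroids and a table of lists. Replication is necessary to reach the best IVF exponent, and equation 5 gives the amount.

**Limitations.** The results are asymptotic, the $n^{o(1)}$ factors are large, and we report no experiments. Optimality is among IVF indices and in the worst case for a given $c$ or $\alpha$; a particular workload may admit a faster index. The learning set is about as large as the index. We do not keep a primary copy of every vector, so a vector that no learning query requests may be omitted.

## A PROOFS

Distinct queries are at distance between $1$ and $\Delta=2^{w+1}\sqrt d$. The sample size $m$ is polynomial in $n$. Hence $\Lambda$, $k$, $\ln(mK)$ and $\log_2\Delta+1$ are all at most $H$. We also use $a,b\ge\alpha^2$ and

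$$H^{k}\lesssim1,\qquad e^{\Lambda\sqrt k}\lesssim1 .$$

### A.1 Distance gaps

**Lemma A.1.** *Let $(Y,X)$ be a random pair, let $T=\mathrm{enc}(X)$ lie in the same space as $Y$, and let $T'$ be an independent copy of $T$. If $\operatorname{Var}\mathbb E[Y\mid X]\le\alpha^2\operatorname{Var}Y$, then $(1-\alpha)\,\mathbb E\|Y-T'\|^2\le\mathbb E\|Y-T\|^2$.*

*Proof.* Put $D=\mathbb E\|Y-T'\|^2$, so that $D\ge\operatorname{Var}Y+\operatorname{Var}T$. Since $T$ is a function of $X$, Cauchy–Schwarz gives

$$D-\mathbb E\|Y-T\|^2=2\,\mathbb E\big\langle\mathbb E[Y\mid X]-\mathbb EY,\ T-\mathbb ET\big\rangle\le2\alpha\sqrt{\operatorname{Var}Y\operatorname{Var}T}\le\alpha D.\qquad\square$$

*Proof of Proposition 2.2.* Let $(Y,X)$ be $\lceil N\ln n\rceil$-spread. For each $q$ in the support, $\|Mq-T'\|>c\,r(q)$ with probability at least $1-1/\ln n$. Hence

$$(1-\alpha_c)\,\mathbb E\|MY-T'\|^2>\mathbb E\,r(Y)^2\ge\mathbb E\|MY-T\|^2 .$$

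Lemma A.1 now forces $\operatorname{Var}\mathbb E[MY\mid X]>\alpha_c^2\operatorname{Var}MY$. For an isometry this is equation 2. In general, both sides are sums over the rows of $M$, so some row serves as $\sigma$. $\square$

### A.2 One phase

**Lemma A.2.** *On an $(\alpha,N)$-predictable workload, with probability at least $1-2H^{-2}$, a phase started on $U^*$ ends in one of two ways:*

1. *It returns $W_1$, and the chosen label $(u',v')$ is carried by at least $H^{-10}e^{-\lambda u'-(1-\lambda)v'}|U^*|$ pairs.*
2. *It returns $W_2$, and $|W_2|\ge H^{-9}e^{-\Lambda}|U^*|$.*

*Proof.* **Trimming.** Consider a trimming round that starts with variance $V$. The live queries have diameter greater than $8\sqrt{HV}$ before the round and at most $4\sqrt{HV}$ after it. So the whole phase has at most $\log_2\Delta+1\le H$ rounds. By Markov's inequality each round removes $\gamma$-mass at most $1/(4H)$. The product of the surviving fractions over all rounds is therefore at least $3/4$.

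The deletions of one iteration thus keep a fraction at least $\frac34(1-2H^{-6})\ge\frac12$ of the weight. Since $W_2$ was deleted, $\gamma$ is $N$-spread when the step is taken, and equation 2 holds. Under $\gamma$, both $x$ and $y$ have mean $0$ and variance $1$, and $\mathbb E\langle x,y\rangle\ge\alpha$. On live pairs, $\|y\|^2\le64H$. By Jensen's inequality and equation 2, also $\|x\|^2\le64H/\alpha^2$.

**One step.** The step multiplies the weight of a pair by $e^{\langle z,h\rangle-\zeta/2}$, where

$$h=(1+\tfrac1H)\,\eta\Big(\frac{\lambda x}{\sqrt a}+\frac{(1-\lambda)y}{\sqrt b}\Big),\qquad\zeta=(1+\tfrac1H)\,\eta^2\big(\lambda\|x\|^2+(1-\lambda)\|y\|^2\big).$$

On live pairs, $\|h\|^2$ and $\zeta$ are $O(H^{-3})$. Also $\mathbb E_\gamma h=0$ and $\mathbb E_\gamma\zeta=(1+1/H)\eta^2$. Since $\alpha/\sqrt{ab}=1-\tan\varphi\tan\psi$,

$$\frac{\mathbb E_\gamma\|h\|^2}{(1+1/H)^2\eta^2}\ \ge\ \frac{\lambda^2}a+\frac{(1-\lambda)^2}b+\frac{2\lambda(1-\lambda)\alpha}{\sqrt{ab}}\ =\ 1+\big(\lambda\tan\varphi-(1-\lambda)\tan\psi\big)^2\ \ge\ 1 .$$

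Put $\chi=(\|h\|^2-\zeta)/2$. Then $\mathbb E_\gamma\chi\ge\eta^2/(2H)=H^{-5}/2$.

The total weight is multiplied by $Z=\mathbb E_\gamma e^{\langle z,h\rangle-\zeta/2}$. Let primes denote an independent pair drawn from $\gamma$. Gaussian integration gives

$$\mathbb E_zZ=\mathbb E_\gamma e^{\chi}\in\big[1+\tfrac12H^{-5},\ 1+O(H^{-3})\big],$$

$$\operatorname{Var}_zZ=\mathbb E\big[e^{\chi+\chi'}(e^{\langle h,h'\rangle}-1)\big]=\mathbb E\langle h,h'\rangle+O(H^{-6})=O(H^{-6}).$$

By Jensen's inequality, $Z\ge e^{-\mathbb E_\gamma\zeta/2}\ge1/2$ for every $z$. The identity $1/Z=2-Z+(Z-1)^2/Z$ then yields

$$\mathbb E_z[1/Z]\le1-\tfrac12H^{-5}+O(H^{-6})\le(1-2H^{-6})\,e^{-H^{-5}/4}. \tag{6}$$

**Growth of the weight.** Let $J_i=\omega(W)/|U^*|$ at the start of iteration $i$. Let $\Theta_i\ge3/4$ be the product of the surviving fractions in the earlier trimming rounds. Deleting $W_1\cup W_2$ keeps a fraction at least $1-2H^{-6}$ of the weight. So by equation 6, the process $e^{iH^{-5}/4}\,\Theta_i/J_i$, stopped when the phase ends, is a nonnegative supermartingale starting at $1$. By the maximal inequality, with probability at least $1-H^{-2}$,

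$$J_i\ge\tfrac34H^{-2}e^{iH^{-5}/4}\quad\text{in every iteration reached.} \tag{7}$$

On a live pair, each increment of $f$ or $g$ is conditionally Gaussian, with mean at most $0$ and variance $O(H^{-3})$. It exceeds $1$ with probability $e^{-\Omega(H^3)}$. There are at most $2e^H(H^7+1)$ such increments, so with probability at least $1-H^{-2}$ none exceeds $1$.

Assume both events. Scores on live pairs are below $\Lambda$ just before each step. Hence $f,g\le\Lambda+1$ and $\omega\le e^{\Lambda+3}$ on $W$ at the start of every iteration. This gives $J_i\le e^{\Lambda+3}$, which contradicts equation 7 at $i=H^7$. So the phase returns before then.

**The returned set.** By equation 7, the returned set has weight at least $\frac34H^{-8}|U^*|$. If it is $W_2$, divide by $e^{\Lambda+3}$. If it is $W_1$, every label has a coordinate equal to $\Lambda$, so there are at most $2\Lambda+1\le3H$ labels. The heaviest has weight at least $\frac14H^{-9}|U^*|$. Its pairs satisfy $f\le u'+1$ and $g\le v'+1$, so each has weight at most $e^{\lambda u'+(1-\lambda)v'+3}$. Dividing proves the first case. $\square$

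### A.3 One list

*Proof of Lemma 3.1.* A phase that returns $W_1$ raises $u+v$ by at least $\Lambda$, and raises each of $u,v$ by at most $\Lambda$. So there are at most $k$ phases, and $e^v\lesssim\tau$ at the end. Every pair of $U^*$ always satisfies $\Phi(p)\ge u$ and $\Psi(q)\ge v$. With probability $1-o(1)$, the conclusion of Lemma A.2 holds in all phases.

**Few points score highly.** By equation 4, $e^{af(p)}$ is a martingale of mean $1$ within each phase. The phase multiplies $e^{a\Phi(p)}$ by at most $1+e^{af(p)}$. Hence $\mathbb Ee^{a\Phi(p)}\le2^k$, and likewise $\mathbb Ee^{b\Psi(q)}\le2^k$. Let $P^*$ be the set of base vectors in the final $U^*$. Apply Markov's inequality to $\sum_{p\in P}e^{a\Phi(p)}$ and to $\sum_{q\in Q}e^{b\Psi(q)}$. With probability at least $0.8$,

$$|P^*|\le10\cdot2^k\,ne^{-au},\qquad\hat\pi(B)\le10\cdot2^k\,e^{-bv}. \tag{8}$$

**Many pairs survive.** Define $S(u,v)=-\frac1\beta\ln\frac{e^{-\beta u}+e^{-\beta v}}2$. Then $S(0,0)=0$ and $S(u,v)\le\min(u,v)+(\ln2)/\beta$. By the choice of $\lambda$ and Hoeffding's lemma, a phase returning $W_1$ increases $S$ by

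$$-\frac1\beta\ln\big(\lambda e^{-\beta u'}+(1-\lambda)e^{-\beta v'}\big)\ \ge\ \lambda u'+(1-\lambda)v'-\frac{\beta\Lambda^2}8 .$$

So the sum of $\lambda u'+(1-\lambda)v'$ over these phases is at most $\min(u,v)+\Lambda\sqrt k$. Multiplying the bounds of Lemma A.2 gives $|U^*|\gtrsim e^{-\min(u,v)}|U|$.

**Coverage.** The list $L$ covers at least as many pairs as the best $s$ vectors of $P^*$ do. The covered fraction of $U$ is therefore

$$\mathrm{cov}\gtrsim e^{-\min(u,v)}\min(1,s/|P^*|).$$

Suppose first that a phase returned $W_2$, or that $u\ge\ln\tau$. In the former case $|P^*|\le2N$, and in the latter $|P^*|\lesssim s$ by equation 8. Either way, $\mathrm{cov}\gtrsim e^{-v}$. Now $e^{-v}\gtrsim1/\tau$, and

$$e^{-v}=e^{-bv}e^{-(1-b)v}\gtrsim\hat\pi(B)/\tau^{1-b}.$$

Otherwise $u<\ln\tau\le v$. Equation 8 then gives $\mathrm{cov}\gtrsim e^{-u}\cdot\tau^{-a}e^{au}\ge1/\tau$. It also gives $\hat\pi(B)\lesssim\tau^{-b}$, so $\mathrm{price}(B)\lesssim1/\tau$. In both cases $\mathrm{cov}\gtrsim\mathrm{price}(B)$. $\square$

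### A.4 The index

*Proof of Theorem 3.2.* There are at most $mK$ rounds, and each fails with probability at most $2^{-H}$. So with probability $1-o(1)$, every purchased ball satisfies the conclusion of Lemma 3.1. If $U_j$ is the uncovered set before round $j$, then

$$\sum_j\mathrm{price}(B_j)\lesssim\sum_j\frac{|U_j|-|U_{j+1}|}{|U_j|}\le1+\ln(mK)\lesssim1 .$$

Hence

$$t\lesssim\tau,\qquad\sum_j\hat\pi(B_j)\lesssim\tau^{1-b}. \tag{9}$$

Use the centroids of Observation 1, and let $\ell=\min\big(t,\lceil\frac2\varepsilon\sum_j\hat\pi(B_j)\rceil\big)$. This proves equation 3.

Define $\mathrm{val}(q)=0$ if $q$ lies in more than $\ell$ balls. Otherwise, let $\mathrm{val}(q)$ be the fraction of $p\in G_K(q)$ for which $(q,p)$ is covered. By Observation 1, the recall on $q$ is at least $\mathrm{val}(q)$. All of $\mathcal D$ is covered, so by Markov's inequality $\mathrm{val}$ averages at least $1-\varepsilon/2$ on $Q$.

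It remains to pass from $Q$ to $\mathcal Q$. There are $e^{O(dw)}$ possible queries, and balls have VC dimension $d+1$. By Sauer's lemma, balls define $e^{O(d^2w)}$ distinct sets of queries. There are at most $(n+1)^s$ lists. The constants in equation 9 do not depend on $m$. Thus $\mathrm{val}$ belongs to a fixed class $\mathcal F$ of $[0,1]$-valued functions with $\ln|\mathcal F|\lesssim\tau(s+d^2)$.

Take $m=\lceil2\varepsilon^{-2}\ln(n|\mathcal F|)\rceil$. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$ no member of $\mathcal F$ has a sample mean more than $\varepsilon/2$ above its true mean. $\square$

*Proof of Theorem 3.3.* Run the algorithm with $K=N=1$ and with $\alpha_c$ in place of $\alpha$, enlarging $\psi$ by $O(1/\ln n)$. Count $(q,p)$ as covered whenever $q\in B$ and $L$ contains some $c$-approximate neighbor of $q$.

Predictability was used only to obtain equation 2 just before a step. We now test that inequality. We claim that if it fails, a single base vector $p^*$ is a $c$-approximate neighbor for a set $W_3$ of live pairs with $\gamma(W_3)=\Omega(H^{-2})$.

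Let $r(q)=\min_p\|q-p\|$ and $\bar r^2=\mathbb E\,r(Y)^2=\mathbb E\|Y-X\|^2$. Let $X'$ be an independent copy of $X$. Lemma A.1 gives

$$\operatorname{Var}Y\le\mathbb E\|Y-X'\|^2\le(1-1/\ln n)\,c^2\bar r^2 .$$

If $\bar r=0$, all live queries equal one base vector and the claim holds. Otherwise, let $\mathcal E$ be the event $\|Y-X'\|\le c\,r(Y)$. Since $\mathbb E\|Y-X'\|^2\ge c^2\,\mathbb E[r(Y)^2(1-\mathbf 1_{\mathcal E})]$, we get

$$\mathbb E[r(Y)^2\mathbf 1_{\mathcal E}]\ge\bar r^2/\ln n.$$

After trimming, the live queries have diameter at most $16\sqrt{H\operatorname{Var}Y}\le16c\sqrt H\,\bar r$. The function $r$ is $1$-Lipschitz, so $r\le(1+16c\sqrt H)\bar r$ on them. Therefore $\Pr[\mathcal E]=\Omega(H^{-2})$, and the best value of $X'$ serves as $p^*$.

In this case the phase returns $W_3$ in place of $W_2$, and Algorithm 1 outputs $L=\{p^*\}$. The deletions of the current iteration kept half of the weight, so $W_3$ holds a fraction at least $H^{-6}$ of the weight at the start of that iteration. The size bound for $W_2$ in Lemma A.2 therefore holds for $W_3$. Since $(B,L)$ covers all of $W_3$, the first case in the proof of Lemma 3.1 applies. The proof of Theorem 3.2 now goes through with the new notion of coverage. $\square$

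*Proof of Theorem 3.4.* After deleting $W_1\cup W_2$, find a linear $\sigma$ for which equation 2 holds. A top eigenvector of $\operatorname{Cov}\mathbb E[Y\mid X]-\alpha^2\operatorname{Cov}Y$ provides one. Define $x$ and $y$ from $\sigma(Y)$ and $\sigma(q)$, so that $x,y,z$ are scalars. Replace trimming by the following rule: while some live pair has $y^2>64H$, delete all pairs with $y^2>4H/d^2$, and recompute $\sigma$, $x$ and $y$. A round removes mass at most $d^2/(4H)$.

To count rounds, let $C$ be the convex hull of the live queries, and let $j\le d$ be its dimension. The survivors of a round lie in a slab whose width is less than $1/(2d)$ times the width of $C$ in that direction. Every section of $C$ parallel to the slab has volume at most $j\operatorname{vol}_j(C)$ divided by that width of $C$. Indeed, $C$ contains the cones from the section to two extreme points in that direction. So each round halves $\operatorname{vol}_j(C)$ or lowers $j$.

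A $j$-dimensional polytope with integer vertices and diameter at most $\Delta$ has volume between $1/j!$ and $\Delta^j$. A phase therefore has $O(d^2\log(d\Delta))$ rounds, which is at most $H/d^2$ after enlarging $H$. The product of the surviving fractions is again at least $3/4$. By induction on the rounds, $\gamma$ is $N$-spread whenever a new $\sigma$ is needed, so $\sigma$ exists. Since $d=n^{o(1)}$, we still have $H=n^{o(1)}$. The rest of Lemmas A.2 and 3.1 is unchanged.

Each $\Psi_j-v_j$ is now a quadratic polynomial in $q$. Write it as $\langle\theta_j,\tilde q\rangle+b_j$, where $\tilde q=(q,q\otimes q)$. For a large enough constant $C_0$, take $\mu_j=\big(\theta_j,\sqrt{C_0-2b_j-\|\theta_j\|^2}\big)$. Then

$$\|(\tilde q,0)-\mu_j\|^2=\|\tilde q\|^2+C_0-2(\Psi_j(q)-v_j).$$

So the regions $\{\Psi_j\ge v_j\}$ containing $q$ are probed first, which replaces Observation 1. These regions have VC dimension $O(d^2)$, which changes the sample size by a factor $\lesssim1$. $\square$

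*Proof of Corollary 3.5.* Lemma 3.1 and equation 9 apply to any subsets of $Q$ and $P$ and the demand pairs between them. We keep $H,\Lambda,k$ fixed, and use the subsets to define $s$ and $\hat\pi$.

Fix a large integer $J$, and put $\tau=(n/N)^{1/(aJ)}$. Cover the demand pairs, then recurse on each $(Q\cap B_j,L_j)$, to depth $J$. Leaves hold at most $J(2N+1)+n\tau^{-aJ}=O(N)$ vectors. There are $\lesssim\tau^J=(n/N)^{1+\rho_u}$ leaves, which gives the space bound.

A query enters every child whose region contains it. This finds all neighbors of all learning queries. By equation 9, the average learning query reaches $\lesssim\tau^{(1-b)i}$ nodes at depth $i$. Its average work is thus $\lesssim(\tau+N)(n/N)^{\rho_q}$. Abort any query that exceeds $2/\varepsilon$ times this bound, and choose $J$ so that $\tau\le n^{\xi/2}$. Markov's inequality gives recall $1-\varepsilon/2$ on $Q$. The counting argument of Theorem 3.2, applied to all regions and lists of the tree, gives recall $1-\varepsilon$ on $\mathcal Q$ from polynomially many samples. $\square$

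### A.5 Lower bounds

Let $p$ be uniform in $\{\pm1\}^d$, and let $q$ be its noisy copy as in Section 4.1. We use the hypercontractive inequality (Bonami, 1970) in the following form. If $B$ is a set of density $\nu$ and $h(p)=\Pr[q\in B\mid p]$, then $\mathbb Eh=\nu$, and for all real $x\ge0$,

$$\mathbb E\,h^{1+x}\le\nu^{(1+x)/(1+\alpha^2x)}. \tag{10}$$

*Proof of Theorem 4.1.* **The workload.** Let $\mathcal Q_0$ be the planted distribution. Choose $\epsilon_1>0$ with $c^2(1-\alpha+\epsilon_1)<1-\epsilon_1$. Call a planted pair $(q,p)$ *typical* if $\langle q,p\rangle\ge(\alpha-\epsilon_1)d$ and $\langle q,p'\rangle\le\epsilon_1d$ for every other base vector $p'$. In a typical pair, $p$ is the only $c$-approximate neighbor of $q$.

Let $d$ be a large enough multiple of $\log n$. By Hoeffding's and Markov's inequalities, with probability $1-o(1)$ the base vectors are distinct and atypical pairs have probability at most $n^{-4}$. Let $\mathcal Q$ be $\mathcal Q_0$ conditioned on typicality.

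**Routing rules.** Put $t=\lceil n^{1/(a+b)}\rceil$. An index with more than $t$ centroids already satisfies the conclusion. For any other index, the ranking of the centroids on all queries is determined by the signs of at most $2^dt^2$ linear forms in $O(td^2)$ score coefficients, even with quadratic features. A family of $A$ linear forms in $D$ variables has at most $(2A+1)^D$ sign patterns. So there are at most $\exp(t\operatorname{polylog}n)$ maps $q\mapsto R_\ell(q)$, and this family does not depend on $P$.

Fix one such map. Let $h_j(p)=\Pr[j\in R_\ell(q)\mid p]$. Let $\nu_j$ be its mean over the cube and $\pi_j$ its mean over $P$, so that $\pi_j$ is the probe frequency under $\mathcal Q_0$. Call list $j$ *rare* if $\nu_j<1/(20t)$. Put

$$\kappa=\frac{\alpha\sin\varphi}{\sin\psi}\le\alpha,\qquad\vartheta=\frac{1+\kappa}{1+\alpha^2/\kappa}\le1,\qquad T_j=(20t)^\kappa\nu_j^{\vartheta}.$$

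With $\theta=\varphi+\psi$, we have $1+\kappa=\cos\varphi\sin\theta/\sin\psi$ and $1+\alpha^2/\kappa=\cos\psi\sin\theta/\sin\varphi$. Hence $a/(1+\kappa)+b/(1+\alpha^2/\kappa)=1$, that is,

$$a+\vartheta b=1+\kappa. \tag{11}$$

**Few pairs are exceptional.** Call $(q,p)$ *exceptional* if $q$ probes a rare list, or a list with $h_j(p)>T_j$. Equation 10 with $x=1/\kappa$ gives, for $\nu_j>0$,

$$\mathbb E\big[h_j\mathbf 1\{h_j>T_j\}\big]\le\nu_j^{\vartheta/\kappa}\,T_j^{-1/\kappa}=\frac1{20t}.$$

So for $p$ uniform on the cube, the pair is exceptional with probability at most $1/10$. By Hoeffding's inequality over the $n$ base vectors, the probability under $\mathcal Q_0$ is at most $1/5$, except with probability $e^{-n/50}$ over $P$.

**Probe frequencies are not small.** Since $\varphi>0$, we have $a+b=1+\alpha\cos(\psi-\varphi)>1+\alpha^2$. Choose $\xi>0$ with $1+\alpha^2+\xi<a+b$. Equation 10 gives $\mathbb Eh_j^{1+\xi}\le\nu_j^{1+\xi(1-\alpha^2-\xi)}$. With $T'_j=2^{1/\xi}\nu_j^{1-\alpha^2-\xi}$, it follows that $\mathbb E\min(h_j,T'_j)\ge\nu_j/2$. For a list that is not rare, the multiplicative Chernoff bound gives

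$$\Pr_P[\pi_j<\nu_j/4]\le\exp\Big(-\frac{n\nu_j}{16\,T'_j}\Big)\le\exp\big(-\Omega(nt^{-\alpha^2-\xi})\big)\le\exp\big(-t\,n^{\Omega(1)}\big).$$

Both failure probabilities survive a union bound over all routing rules and lists. Fix a base set $P$ for which all the events above hold.

**Any placement.** Suppose the index has recall at least $1/2$ on $\mathcal Q$. Under $\mathcal Q_0$ it then finds the planted vector with probability at least $2/5$. It does so on a non-exceptional pair with probability at least $1/5$. Let $C=\sum_j\pi_j|L_j|$. A union bound over lists, followed by Hölder's inequality, gives

$$\frac15\le\sum_{j\text{ not rare}}\frac{|L_j|}nT_j\le4(20t)^\kappa\sum_j\frac{|L_j|}n\pi_j^{\vartheta}\le4(20t)^\kappa\,\mathrm{Size}^{1-\vartheta}\Big(\frac Cn\Big)^{\vartheta}.$$

By equation 11, $\kappa+(1-a)(1-\vartheta)=\vartheta(a+b-1)$. So $\mathrm{Size}\le t^{1-a}$ implies $C=\Omega(nt^{1-a-b})=\Omega(t)$. If $\varphi=\psi$, then $\vartheta=1$ and no bound on the size is needed. Finally, the expected number of candidates under $\mathcal Q$ is at least $C-tn\cdot n^{-4}$. $\square$

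*Proof of Corollary 4.2.* Take the workload of Theorem 4.1 with $\varphi=\psi$ and $1/(1+\alpha)>1-\xi$. Let the family consist of all distributions on the support of $\mathcal Q$ that have at most one query for each base vector.

In such a workload the neighbor determines the query, and distinct neighbors have distinct queries. It is therefore $(\alpha',2)$-predictable for every $\alpha'<1$. Theorem 3.2 and equation 5 give the first property.

For the second, draw one query from $\mathcal Q$ conditioned on each possible nearest neighbor, and give it the probability of that neighbor. This is a random member of the family whose average is $\mathcal Q$. Recall and time are affine in the query distribution. On $\mathcal Q$, any fixed index has recall below $1/2$ or time $\Omega(n^{1/(1+\alpha)})$, so the same holds on some member of the family. $\square$
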